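# The Price of Effect Heterogeneity in Single Proxy Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The control outcome calibration approach corrects for hidden confounding with one negative control outcome, viewed as a proxy of the treatment-free potential outcome. It originally assumed rank preservation. Park, Richardson and Tchetgen Tchetgen (2024) removed that assumption by means of a bridge function. We determine what its removal costs, by computing the exact local minimax variance for the effect on the treated when rank preservation fails by at most $\sigma_N$ in a sample of size $N$. Under the single proxy assumption alone, the whole cost is incurred as soon as $\sigma_N\gg N^{-1/2}$, and it is infinite if no bridge function exists. If the proxy also carries no further information on the individual effect, the cost is incurred in steps. For $N^{-1/(2k)}\ll\sigma_N\ll N^{-1/(2k+2)}$, the variance is then given by the $k$th Bhattacharyya bound of the unknown proxy distribution. We construct root-$N$ estimators that come arbitrarily close to these bounds and need neither a bridge function nor completeness.

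## 1 Introduction

A negative control outcome (NCO) shares hidden causes with the outcome of interest but is unaffected by the treatment. It can therefore reveal unmeasured confounding (Lipsitch et al., 2010). The control outcome calibration approach (COCA) of Tchetgen Tchetgen (2014) also uses it to remove the bias. COCA supposes that the NCO is independent of the treatment given the treatment-free potential outcome. For continuous outcomes, it relied on a rank-preserving model with a constant effect.

Park et al. (2024) showed that the effect of treatment on the treated (ETT) can be identified under arbitrary effect heterogeneity, and they derived an efficient estimator. Their estimator requires a bridge function, which solves an integral equation that is typically ill-posed and may have no solution. In the parallel missing data problem, Li et al. (2023) showed that such a solution is necessary for root-$N$ estimation.

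In this paper, we ask how much precision is lost by giving up rank preservation, and how much heterogeneity it takes to lose it. The answer depends on a distinction that plays no role in the existing efficiency theory. The assumption stated by Park et al. separates the NCO from the treatment. Their causal graph also separates it from the treated potential outcome, a property we call *shielding*. Under the conditions of Section 3, the minimax variances are as follows.

| Departure from rank preservation | Stated assumption | With shielding |
|---|---|---|
| $\sigma_N\ll N^{-1/2}$ | $V_1$ | $V_1$ |
| $N^{-1/2}\ll\sigma_N\ll N^{-1/4}$ | $V_{\rm br}$ | $V_1$ |
| $N^{-1/(2k)}\ll\sigma_N\ll N^{-1/(2k+2)}$ | $V_{\rm br}$ | $V_k$ |

Here $V_1\le V_2\le\dots\le V_{\rm br}$. Each $V_k$ is finite and explicit, while $V_{\rm br}$ is the bound of Park et al. and may be infinite. We also give estimators for each order $k$, and a rule for choosing among the orders $k\ge2$ from the data. All proofs are in the Supplementary Material.

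## 2 Notation and Brief Review of Single Proxy Control

Write $Z=Y^{a=0}$ and $T=Y^{a=1}$ for the potential outcomes, $A$ for the binary treatment, and $W$ for the NCO, which may be discrete or multivariate. Covariates are suppressed. We observe $N_1$ i.i.d. copies of $(T,W)$ from the treated and, independently, $N_0$ i.i.d. copies of $(Z,W)$ from the untreated. Let $N=N_0+N_1$ and suppose $N_1/N\to p\in(0,1)$. The ETT is $\psi=E(T-Z\mid A=1)$.

The single proxy assumption is
$$W\perp A\mid Z.\tag{1}$$
Figure 2 of Park et al. (2024) also implies shielding:
$$W\perp T\mid (Z,A=1).\tag{2}$$
In words, $W$ does not predict the individual effect once $Z$ is known. Condition (2) is automatic under exact rank preservation.

We work near a rank-preserving law $P^*$.

**Assumption 1.** Under $P^*$:

(i) $Z$ has continuous positive densities $q_1$ and $q_0$ on a compact interval $\mathcal Z$ in the treated and the untreated, respectively.

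(ii) In the treated, $Z=h(T)$, where $h$ is a $C^1$ bijection from a compact interval $\mathcal T$ onto $\mathcal Z$ with $h'>0$.

(iii) In both arms, $W$ given $Z=z$ has a density $f(w\mid z)>0$ with respect to a $\sigma$-finite measure $\nu$, and $f$ is infinitely differentiable in $z$. With $S_j=\partial_z^jf/f$ and $E_z$ denoting expectation under $f(\cdot\mid z)$, we have $\sup_zE_zS_j^4<\infty$ for every $j$.

A constant effect corresponds to $h(t)=t-\psi$. We write $E_1,E_0$ for expectations in the two arms under $P^*$, and $E_{1,P},E_{0,P}$ under another law $P$. Let $r=q_1/q_0$, and let $\omega=pr/(1-p)$ be the odds of the extended propensity score. For a function $B\ge0$ on $\mathcal Z$, define
$$
\begin{aligned}
V[B]&=\frac{\mathrm{Var}_1(T-Z)+E_1B(Z)}{p}+\frac{E_0\{r^2(Z)B(Z)\}}{1-p}\\
&=\frac{\mathrm{Var}_1(T-Z)+E_1[\{1+\omega(Z)\}B(Z)]}{p}.
\end{aligned}\tag{3}
$$

A *bridge function* is a square-integrable $b(W)$ with $E\{b(W)\mid Z\}=Z$ almost surely. It identifies the ETT as $E_1\{T-b(W)\}$. At $P^*$, the influence function of Park et al. has variance
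$$V(b)=V[z\mapsto \mathrm{Var}_z\,b(W)].$$
This is their efficiency bound, under their uniqueness and surjectivity conditions. We let $V_{\rm br}$ be the infimum of $V(b)$ over bridge functions, with $V_{\rm br}=\infty$ if there is none.

## 3 Efficiency Bounds near Rank Preservation

### 3.1 The Local Minimax Variance

Fix an integer $s\ge1$; the results of this section hold for every choice. Let $\mathcal M(\delta,\sigma)$ consist of the laws $P$ with $Z\in\mathcal Z$ and $T\in\mathcal T$ such that:

- the densities of $Z$ in the untreated and of $T$ in the treated are within a factor $1\pm\delta$ of those under $P^*$;
- condition (1) holds, with conditional density $f(w\mid z)\{1+g_P(w,z)\}$ and $\sup_w\|g_P(w,\cdot)\|_{C^s}\le\delta$;
- for some bijection $h_P:\mathcal T\to\mathcal Z$ with $\|h_P-h\|_{C^1}\le\delta$, we have $|Z-h_P(T)|\le\sigma$ almost surely in the treated.

Thus $\sigma$ bounds the departure from rank preservation, whose form is unrestricted. The local minimax variance is
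$$
R=\lim_{C\to\infty}\lim_{N\to\infty}\ \inf_{\hat\psi}\ \sup_{P\in\mathcal M(C/\sqrt N,\,\sigma_N)}N\,E_P\{\hat\psi-\psi(P)\}^2 .
$$
Lower bounds on $R$ refer to the limit inferior in $N$, and upper bounds to the limit superior. Let $\mathcal M^+(\delta,\sigma)$ be the submodel in which (2) also holds, and let $R^+\le R$ be its local minimax variance.

### 3.2 Local Bridge Functions

Let $S=(S_1,\dots,S_k)^\top$ and $J_k(z)=E_z(SS^\top)$. Our relevance condition is the following.

**Assumption 2 (order $k$).** $J_k(z)$ is nonsingular for every $z\in\mathcal Z$.

For $k=1$, this says that $W$ has positive Fisher information about $Z$. An NCO with only $k+1$ levels can satisfy it at order $k$. With $e_j$ the $j$th unit vector, put
$$
\beta_k(w,z)=e_1^\top J_k(z)^{-1}S(w,z),\qquad B_k(z)=e_1^\top J_k(z)^{-1}e_1,\qquad V_k=V[B_k].
$$
Here $B_k(z)=E_z\beta_k^2$ is the $k$th bound of Bhattacharyya (1946) for estimating $z$ from one draw of $W$. In particular, $B_1$ is the Cramér–Rao bound.

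Since $E_z(\beta_kS_j)=1(j=1)$ for $j\le k$, Taylor's theorem gives
$$E_z\{u+\beta_k(W,u)\}=z+O(|z-u|^{k+1})$$
whenever the left side is smooth in $z$. We therefore call $u+\beta_k(\cdot,u)$ the *local bridge function* of order $k$ at $u$.

The next result collects classical facts on unbiased estimation in the form we need (Barankin, 1949; Wijsman, 1973; Blight and Rao, 1974).

**Result 1.** Suppose Assumption 1 holds, and Assumption 2 holds at the orders involved.

(i) $V_1\le V_2\le\dots\le V_{\rm br}$.

(ii) $V_1=V_{\rm br}$ if and only if $f(w\mid z)=f_0(w)\exp\{\eta(z)b(w)-\eta_0(z)\}$ for some $b$ with $E_zb=z$.

(iii) Suppose the family $\{f(\cdot\mid z)\}$ is complete, and that for each $u$ the map $z\mapsto f(\cdot\mid z)/f(\cdot\mid u)$ is real analytic from $\mathcal Z$ into $L^2\{f(\cdot\mid u)\}$. Then $V_k\uparrow V_{\rm br}$, whether or not $V_{\rm br}$ is finite.

### 3.3 The Bound under the Single Proxy Assumption

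**Result 2.** Suppose Assumption 1 holds, and Assumption 2 holds at order 1.

(i) If $\sqrt N\sigma_N\to0$, then $R=V_1$.

(ii) If $\sqrt N\sigma_N\to\infty$, then $R\ge V_{\rm br}$.

(iii) If $\sigma_N\to0$, then $R\le V(b)$ for every bridge function with $\sup_zE_zb^4<\infty$.

Hence, for $N^{-1/2}\ll\sigma_N\ll1$, we have $R=V_{\rm br}$ if the bridge function is unique and has bounded conditional fourth moments. This covers the unique bounded bridge function of Park et al. If there is no bridge function, then $R=\infty$.

The price of giving up rank preservation is therefore $V_{\rm br}-V_1$. By Result 1(ii), it vanishes only when the NCO follows an exponential family with mean parameter $Z$. Knowing that rank preservation holds to within $N^{-1/2}\log N$ recovers none of it.

The reason is as follows. Near rank preservation, one would impute $Z$ by a local bridge function at $u=h(T)$. Under (1) alone, the error $h(T)-Z$ may depend on $W$. This creates a bias of order $\sigma_N$ unless the imputation does not vary with $u$, in which case it is a bridge function.

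### 3.4 The Bound under Shielding

Shielding excludes that dependence, and the bias falls to order $\sigma_N^{k+1}$. The next result shows that the lowest order with negligible bias is optimal among all estimators.

**Result 3.** Suppose Assumption 1 holds, and Assumption 2 holds at order $k$.

(i) If $\sqrt N\sigma_N^{k+1}\to0$, then $R^+\le V_k$.

(ii) If $k=1$ or $\sqrt N\sigma_N^{k}\to\infty$, then $R^+\ge V_k$.

In particular, $R^+=V_k$ when $N^{-1/(2k)}\ll\sigma_N\ll N^{-1/(2k+2)}$.

Under shielding, heterogeneity is thus free below $N^{-1/4}$. If Assumption 2 holds at all orders, root-$N$ estimation remains possible for $\sigma_N=N^{-\gamma}$ with any $\gamma>0$, even without a bridge function. Under the conditions of Result 1(iii), the full price is due once $\sigma_N$ decays more slowly than every power of $N$.

When $\sqrt N\sigma_N\to\infty$, the lower bounds in Results 2 and 3 hold even if $h_P=h$ is known. They therefore also apply to departures from the constant-effect model of the original COCA.

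## 4 An Estimator That Needs No Bridge Function

Partition the range of $W$ into a finite collection $\Pi$ of cells of positive $\nu$-measure. Let $\phi(W)$ be the vector of cell indicators. Let $m(z)=E_z\phi$, and let $m_P$ be its counterpart under $P$. For cell $l$, set
$$
D_l=(m_l',\dots,m_l^{(k)})^\top,\qquad J_k^\Pi=\sum_l\frac{D_lD_l^\top}{m_l},\qquad \lambda_l=\frac{e_1^\top(J_k^\Pi)^{-1}D_l}{m_l}.\tag{4}
$$
We call $\Pi$ *admissible* at order $k$ if $J_k^\Pi$ is nonsingular on $\mathcal Z$. In that case, let $V_k^\Pi=V[e_1^\top(J_k^\Pi)^{-1}e_1]$.

We use cross-fitting (Chernozhukov et al., 2018). Split each arm into two halves. From one half, estimate $h_P$, $m_P$ and $r$, and obtain $\hat\lambda$ by substituting $\hat m$ in (4). On the other half, add the treated mean of $\hat\zeta_1$ to the untreated mean of $\hat\zeta_0$, where
$$
\hat\zeta_1=T-\hat h(T)-\hat\lambda\{\hat h(T)\}^\top\phi(W),\qquad
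\hat\zeta_0=\hat r(Z)\,\hat\lambda(Z)^\top\phi(W).
$$
Exchange the halves, average the two results, and truncate to the interval $\mathcal T-\mathcal Z$. This gives $\hat\psi_k$. Undefined quantities are set to zero.

Write $\tau_N=N^{-1/(2k+2)}$. Let $\|u\|_L$ be the sum of the supremum norm and the Lipschitz constant of $u$.

**Assumption 3.** Uniformly over the laws considered, the following nonrandom bounds hold with probability $1-O(N^{-2})$.

(i) $\hat h$ takes values in $\mathcal Z$, and $\|\hat h-h_P\|_\infty=o(\tau_N)$.

(ii) $\sum_l\hat m_l=1$, $\|\hat m-m\|_{C^{k+1}}=o(1)$, and $\|\hat m-m_P\|_{C^1}=o(\tau_N^k)$.

(iii) $\|\hat r-r\|_\infty=o(1)$, and $\sup_{\|u\|_L\le1}|E_{1,P}u(Z)-E_{0,P}\{\hat r(Z)u(Z)\}|=O(\tau_N)$.

**Result 4.** Suppose Assumption 1 holds, $\delta_N\to0$, and $\sigma_N=o(\tau_N)$.

(i) If $\Pi$ is admissible and Assumption 3 holds, then uniformly over $\mathcal M^+(\delta_N,\sigma_N)$,
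$$\sqrt N\{\hat\psi_k-\psi(P)\}\xrightarrow{D}\mathcal N(0,V_k^\Pi),\qquad NE_P\{\hat\psi_k-\psi(P)\}^2\to V_k^\Pi .$$
If $\hat v_a$ is the sample variance of $\hat\zeta_a$, then $N(\hat v_1/N_1+\hat v_0/N_0)$ is consistent for $V_k^\Pi$.

(ii) If $\Pi$ is admissible, $m$ is one-to-one and $s\ge2k+1$, then the estimators in Section A.2 satisfy Assumption 3.

(iii) Suppose Assumption 2 holds at order $k$. Along nested partitions generating the Borel sets, $\Pi$ is eventually admissible and $V_k^\Pi\downarrow V_k$. If $z\mapsto f(\cdot\mid z)$ is one-to-one, then $m$ eventually is too.

The estimators in part (ii) use only regressions and histograms in one variable. No measure of ill-posedness enters their rates.

The order can be chosen from the data, because the second derivative of $m$ reveals the amount of heterogeneity. Define $\hat\lambda^\circ$ like $\hat\lambda$, with $k=2$ and with $2e_2$ in place of $e_1$. Let $\hat H$ be the treated mean of $\hat\lambda^\circ\{\hat h(T)\}^\top\phi(W)$ over one evaluation half. Fix $K\ge2$. Let $\hat k$ be the smallest $k\in\{2,\dots,K\}$ with $\hat H\le N^{-1/(k+1)}/\log N$, or $K$ if there is none.

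**Result 5.** Suppose Assumption 1 and the conditions of Result 4(ii) hold at order $K$, and use the estimators of Section A.2. Let $\delta_N\to0$ and $\sigma_N=N^{-\gamma}$ with $\gamma>1/(2K+2)$. Put $k=\max\{2,\lfloor1/(2\gamma)\rfloor\}$, and fix $c>0$. Uniformly over $P\in\mathcal M^+(\delta_N,\sigma_N)$ with $E_{1,P}\mathrm{Var}_{1,P}(Z\mid T)\ge c\sigma_N^2$, we have $P(\hat k\ne k)=O(N^{-2})$. Consequently, $\hat\psi_{\hat k}$ satisfies the conclusions of Result 4(i).

For $k\ge2$ and $c\le1/7$, the lower bound of Result 3 also holds on this subclass. When $\gamma<1/4$ and $1/(2\gamma)$ is not an integer, ignorance of $\gamma$ therefore costs nothing there.

## 5 Illustration: A Proxy with Gaussian Error

Let $W\mid Z=z$ be $\mathcal N\{\mu(z),\varsigma^2\}$, with $\mu$ analytic and $\mu'>0$. Assumption 2 holds at all orders, and Result 1(iii) applies. The scores $S_1,\dots,S_k$ span the Hermite polynomials of degrees $1,\dots,k$ in $\{w-\mu(z)\}/\varsigma$. Expanding $\beta_k$ in that basis gives
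$$
B_k(z)=\sum_{j=1}^k\frac{\varsigma^{2j}}{j!}\Big[(\mu^{-1})^{(j)}\{\mu(z)\}\Big]^2 .
$$
The table reports $B_k(z)/B_1(z)$ for three links.

| Link | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k\to\infty$ |
|---|---|---|---|---|---|
| $\mu(z)=z$ | 1 | 1 | 1 | 1 | 1 |
| $\mu(z)=\log z$, with $\varsigma=1$ | 1 | 1.500 | 1.667 | 1.708 | 1.718 |
| $\mu(z)=e^z$, at $\varsigma e^{-z}=1/2$ | 1 | 1.125 | 1.167 | 1.190 | $\infty$ |

With the linear link, rank preservation is worth nothing. With the logarithmic link, the bridge function is $e^{w-\varsigma^2/2}$ and the price is finite.

With the exponential link, $B_k(z)=\sum_{j\le k}(j-1)!\,(\varsigma e^{-z})^{2j}/j$ diverges, so no bridge function exists. Take $\sigma_N=N^{-1/7}$. Without shielding, root-$N$ estimation is impossible. With shielding, the minimax variance is $V_3$, and $B_3$ exceeds $B_1$ by only one sixth at the tabulated point.

## 6 Discussion and Possible Extensions

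We have found the cost of relaxing rank preservation in COCA, and shown that shielding determines how quickly it is incurred. Shielding fails when the NCO modifies the effect beyond what $Z$ explains, so it needs its own justification in applications.

The closest earlier results are the efficiency theory of Park et al. (2024) and the necessity theorem of Li et al. (2023), which follows Severini and Tripathi (2012). Result 2(ii) shows that necessity, and the full variance bound, persist in a far smaller model. The last step of its proof is the Riesz representation argument of van der Vaart (1991). The new step is a coupling that places the required submodels within $O(N^{-1/2})$ of rank preservation. Other recent work treats continuous treatments (Xu and Gretton, 2023), known proxy mechanisms (Vollmer et al., 2026), and weak shadow variables (Bücker, 2026). These address different questions.

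Several of our tools come from elsewhere. Projection on the Bhattacharyya basis is used by Waterman and Lindsay (1996). Bonhomme et al. (2024) use it to build higher-order orthogonal moments, and for known $f$ a local bridge function is an instance of their construction. Here $f$ is unknown and nonparametric, which produces the term $\hat\zeta_0$ and the weight $1+\omega$ in (3). Small-variance expansions appear in Chesher (1991) and Marriott (2002). Evdokimov and Zeleneev (2023) use the regime $o(N^{-1/(2k+2)})$ to correct for measurement error. Perturbing the moments of a nearly degenerate mixing law is a standard device for lower bounds (Heinrich and Kahn, 2018).

Some questions remain open. At a threshold $\sigma_N\asymp N^{-1/(2k)}$ with $k\ge2$, we obtain only $V_{k-1}\le R^+\le V_k$. We do not determine $R$ at $\sigma_N\asymp N^{-1/2}$. Result 5 does not adapt to the first order. Continuous covariates and unbounded outcomes would require further conditions.

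# Supplementary Material

## A Details of the Main Paper

### A.1 Preliminary Facts

**(F1) Differentiation.** For a function $u(W)$, Cauchy–Schwarz gives $\int|u\,\partial_z^jf|\,d\nu\le(E_zu^2\,E_zS_j^2)^{1/2}$. If $u$ is square-integrable under $P^*$, Fubini's theorem shows that $E_z(uS_j)$ is the $j$th weak derivative of $E_zu$. If $\sup_zE_zu^2<\infty$, these are classical derivatives at every $z$. In particular, $E_zS_j=0$. Leibniz's rule likewise gives $\|m_P-m\|_{C^s}=O(\delta)$ on $\mathcal M(\delta,\sigma)$.

**(F2) Convergence.** Suppose probability densities $p_n$ converge pointwise to a density $p_\infty$, that $u_n\to u$ pointwise, and that $\sup_n\int u_n^4p_n<\infty$. Then $\int u_n^2p_n\to\int u^2p_\infty$, by truncation and Scheffé's lemma. Hence $J_k$ is continuous. So is $E_zb^2$ when $\sup_zE_zb^4<\infty$.

**(F3) Perturbations of $f$.** Let $\mathcal G$ be the linear span of the functions $\alpha(z)\{u(w)-E_zu\}$, with $\alpha$ a polynomial and $u$ bounded. By (F1), its members have bounded $z$-derivatives of every order. The products $\alpha(z)u(w)$ span a dense subspace of $L^2$. Centering given $Z$ is continuous, so $\mathcal G$ is dense in $\{g\in L^2:E(g\mid Z)=0\}$.

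**(F4) Nearby laws.** On $\mathcal M(\delta,\sigma)$, we have $|Z-h(T)|\le\delta+\sigma$ in the treated. With the bounds on the marginal densities, this gives
$$|E_{1,P}u(Z)-E_1u(Z)|+|E_{0,P}\{r(Z)u(Z)\}-E_1u(Z)|=O(\delta+\sigma)\|u\|_L .$$

**(F5) The van Trees inequality.** Consider positive densities that are continuously differentiable in $\theta\in[-t,t]$. Suppose their scores have mean zero, the total Fisher information $I(\theta)$ is bounded, and the target $\psi_\theta$ is continuously differentiable. For the prior $\Lambda$ with density $t^{-1}\cos^2\{\pi\theta/(2t)\}$, every estimator satisfies
$$\sup_\theta E_\theta(\hat\psi-\psi_\theta)^2\ge\frac{(\int\partial_\theta\psi_\theta\,d\Lambda)^2}{\int I\,d\Lambda+\pi^2/t^2}$$
(Gill and Levit, 1995).

We apply this with $t=c/\sqrt N$, to submodels that lie in $\mathcal M(C/\sqrt N,\sigma_N)$ for some $C=C(c)$ and all large $N$. Suppose that, uniformly in $\theta$, $\partial_\theta\psi_\theta\to\dot\psi$ and the information per unit in the two arms tends to $I_1$ and $I_0$. Letting $N\to\infty$ and then $c\to\infty$ gives
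$$\dot\psi^2\le R\,\{pI_1+(1-p)I_0\}\tag{5}$$
whenever $R<\infty$. The same holds for $\mathcal M^+$ and $R^+$.

### A.2 Construction of the Nuisance Estimators

*Cell probabilities.* Divide $\mathcal Z$ into equal intervals of length of order $\eta_N=N^{-1/(2s+1)}$. On each, regress $\phi(W)$ on a polynomial of degree $s-1$ in $Z$ among the untreated. Call the resulting function $\bar m$. Among functions whose coordinates sum to one and whose $C^s$ norm is at most $\log N$, let $\hat m$ minimize the supremum distance to $\bar m$, up to an error $\eta_N^s$.

*Rank map.* Divide $\mathcal T$ into equal intervals of length of order $N^{-1/3}$. On each, let $\bar\phi$ be the treated mean of $\phi(W)$, and let $\hat h$ be the smallest minimizer of $|\bar\phi-\hat m(z)|$ over $z\in\mathcal Z$.

*Density ratio.* Divide $\mathcal Z$ into equal intervals $I$ of length of order $\tau_N$. Let $\hat Q_1$ be the empirical law of $\hat h(T)$ in the treated, and $\hat Q_0$ that of $Z$ in the untreated. On $I$, put $\hat r=\hat Q_1(I)/\hat Q_0(I)$.

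## B Proofs

### B.1 Proof of Result 1

(i) Let $b$ be a bridge function. By (F1), $E_z\{(b-z)S_j\}=1(j=1)$ for almost every $z$. The same identities hold for $\beta_{k+1}$ when $j\le k+1$. So $\beta_k(\cdot,z)$ is the projection of both $b-z$ and $\beta_{k+1}(\cdot,z)$ on the span of $S_1,\dots,S_k$. Hence $B_k\le B_{k+1}$, and $B_k(z)\le\mathrm{Var}_zb$ almost everywhere.

(ii) By the projection property,
$$V(b)-V_1=p^{-1}E_1\{(1+\omega)(b-Z-\beta_1)^2\}.$$
If $V_{\rm br}=V_1$, then $Z+\beta_1$ is an $L^2$ limit of functions of $W$, so it equals some $b(W)$. By continuity in $z$, for almost every $w$ and every $z$,
$$\partial_z\log f(w\mid z)=J_1(z)\{b(w)-z\}.$$
Integrating in $z$ gives the stated form, and $E_zS_1=0$ gives $E_zb=z$.

Conversely, that form gives $S_1=\eta'(z)(b-z)$. The function $\eta'$ is continuous and nonzero, so $E_zb^2$ is bounded. Then (F1) gives $E_z(bS_1)=1$, whence $J_1=\eta'$ and $\beta_1=b-z$.

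(iii) By (i), we may assume $\lim_kV_k<\infty$. Then $B_\infty(u)=\lim_kB_k(u)$ is finite for almost every $u$. For each such $u$, the nested projections $\beta_k(\cdot,u)$ converge in $L^2\{f(\cdot\mid u)\}$. Write the limit as $b_u-u$.

The function $z\mapsto E_zb_u$ is analytic and has the same derivatives at $u$ as the identity. Thus $E_zb_u=z$ throughout $\mathcal Z$. By completeness, all the $b_u$ equal a single function $b$. It satisfies $\mathrm{Var}_ub=B_\infty(u)$ almost everywhere. So $b$ is a bridge function with $V(b)=\lim_kV_k$. ∎

### B.2 Proof of Result 4

**(i)** Condition on the estimation half and on the event in Assumption 3. Then $\hat\lambda\to\lambda$ in $C^1$. By (4) and $\sum_l\hat m_l=1$,
$$\hat\lambda^\top\hat m^{(j)}=1(j=1),\qquad j=0,\dots,k.\tag{6}$$
Put $U=\hat h(T)$ and $\Delta=m_P-\hat m$, so that $|Z-U|=o(\tau_N)$. Shielding gives
$$E_{1,P}\{\hat\lambda(U)^\top\phi(W)\}=E_{1,P}\{\hat\lambda(U)^\top m_P(Z)\}.\tag{7}$$
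Using (6) with $j=0$, the bias is therefore
$$
\begin{aligned}
E_{1,P}\hat\zeta_1+E_{0,P}\hat\zeta_0-\psi(P)
={}&E_{1,P}\{Z-U-\hat\lambda(U)^\top\hat m(Z)\}\\
&-E_{1,P}[\{\hat\lambda(U)-\hat\lambda(Z)\}^\top\Delta(Z)]\\
&-\big[E_{1,P}(\hat\lambda^\top\Delta)(Z)-E_{0,P}(\hat r\hat\lambda^\top\Delta)(Z)\big].
\end{aligned}
$$
Taylor's theorem and (6) bound the first term by $o(\tau_N^{k+1})$. The second term is $o(\tau_N)\,o(\tau_N^k)$. The third is $O(\tau_N)\,o(\tau_N^k)$ by Assumption 3(iii). Since $\tau_N^{k+1}=N^{-1/2}$, the bias is $o(N^{-1/2})$.

Let $\zeta_a$ be $\hat\zeta_a$ evaluated at $(h,m,r)$. It is bounded, and $\|\hat\zeta_a-\zeta_a\|_\infty=o(1)$. So the error of each half-sample estimate is the sum of the centered sample means of $\zeta_1$ and $\zeta_0$, plus a remainder with conditional second moment $o(N^{-1})$.

Uniformly over the model,
$$\zeta_1=h^{-1}(Z)-Z-\lambda(Z)^\top\phi(W)+o(1).$$
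By (F4) and $m_P\to m$, the variances of $\zeta_1$ and $\zeta_0$ converge to their values under $P^*$. Under $P^*$, the variable $\lambda(Z)^\top\phi(W)$ has conditional mean zero and conditional variance $e_1^\top(J_k^\Pi)^{-1}e_1$. By (3), the limiting variance is $V_k^\Pi$.

Lindeberg's theorem now gives asymptotic normality. Truncation is inactive with probability tending to one, because $\psi(P^*)$ is interior to $\mathcal T-\mathcal Z$. It never increases the error, and it limits the contribution of the exceptional events to the risk to $O(N^{-2})$. This gives the limit of the risk. The variance estimator is consistent by the law of large numbers.

**(ii)** Every bound below holds with probability $1-O(N^{-2})$.

*The estimator $\hat m$.* The untreated density is bounded above and below. By Bernstein's inequality, the Gram matrix of the rescaled monomials on each interval has eigenvalues of order $N\eta_N$. Taylor's theorem and Hoeffding's inequality then give
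$$\|\bar m-m_P\|_\infty=O\Big(\eta_N^s+\sqrt{\log N/(N\eta_N)}\Big)=O(\eta_N^s\log N).$$
For large $N$, the function $m_P$ is a candidate in the definition of $\hat m$, so $\hat m$ obeys the same bound. The Landau–Kolmogorov inequality $\|u\|_{C^j}\le C\|u\|_\infty^{1-j/s}\|u\|_{C^s}^{j/s}$ yields
$$\|\hat m-m_P\|_{C^j}=O(\eta_N^{s-j}\log N),\qquad 0\le j\le s.\tag{8}$$
For $s\ge2k+1$, we have $s>k+1$ and $(s-1)/(2s+1)>k/(2k+2)$. With (F1), this proves Assumption 3(ii).

*The estimator $\hat h$.* Put $\rho_N=\sigma_N+N^{-1/3}\log N$, which is $o(\tau_N)$. Shielding gives $E_{1,P}(\phi\mid T)=m_P\{h_P(T)\}+O(\sigma_N)$. Each interval contains of order $N^{2/3}$ units. By Hoeffding's inequality, $\bar\phi$ is within $O(\rho_N)$ of $m_P\{h_P(t)\}$ for every $t$ in its interval. By (8) and the definition of $\hat h$,
$$\|m_P\circ\hat h-m_P\circ h_P\|_\infty=O(\rho_N).$$
The map $m$ is one-to-one, and admissibility gives $m'\ne0$. By compactness, $|m(z)-m(z')|\ge c_0|z-z'|$ for some $c_0>0$. For large $N$, the same holds for $m_P$ with $c_0/2$. Hence $\|\hat h-h_P\|_\infty=O(\rho_N)$, which proves Assumption 3(i).

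*The estimator $\hat r$.* The density of $h_P(T)$ converges uniformly to $q_1$. By the preceding bound and the Dvoretzky–Kiefer–Wolfowitz inequality, the distribution function of $\hat Q_1$ is uniformly within $o(\tau_N)$ of that of $h_P(T)$. Bernstein's inequality gives
$$\hat Q_0(I)=P(Z\in I\mid A=0)\Big\{1+O\Big(\sqrt{\log N/(N\tau_N)}\Big)\Big\},$$
and this relative error is $o(\tau_N)$ because $\tau_N\ge N^{-1/4}$. It follows that $\hat r\to r$ uniformly. Moreover, for $\|u\|_L\le1$,
$$E_{0,P}(\hat ru)=\int u\,d\hat Q_1+O(\tau_N)=E_{1,P}u(Z)+O(\tau_N).$$
This proves Assumption 3(iii).

**(iii)** By (F1), $J_k^\Pi(z)$ is the second moment matrix of $E_z(S\mid\phi)$. By martingale convergence, it increases to $J_k(z)$. Dini's theorem, applied to the trace of $J_k-J_k^\Pi$, makes the convergence uniform. This gives admissibility and $V_k^\Pi\downarrow V_k$.

Once $\Pi$ is admissible, $m'\neq0$, so $m$ separates all pairs with $0<|z-z'|<\epsilon$ for some $\epsilon>0$. Every refinement does so too. If $z\mapsto f(\cdot\mid z)$ is one-to-one, the increasing open sets $\{m(z)\ne m(z')\}$ cover the compact set $\{|z-z'|\ge\epsilon\}$. One of them therefore contains it. ∎

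### B.3 Proof of Result 5

Let $U=\hat h(T)$ and $H=E_{1,P}(Z-U)^2$. Section B.2 and the variance condition give $c\sigma_N^2\le H=O(\rho_N^2)$.

We have $\hat\lambda^{\circ\top}\hat m^{(j)}=2\cdot1(j=2)$ for $j=0,1,2$. By shielding and Taylor's theorem, the conditional mean of $\hat H$ is $H\{1+O(\rho_N)\}+O(\|\hat m-m_P\|_\infty)$. Since $s\ge5$, (8) and Hoeffding's inequality give, with probability $1-O(N^{-2})$,
$$\tfrac c2N^{-2\gamma}-O(N^{-2/5})\le\hat H\le O(N^{-2\gamma}+N^{-2/5}).$$
Every threshold is at least $N^{-1/3}/\log N$. So, for large $N$, order $j$ passes the test exactly when $2\gamma>1/(j+1)$. This is equivalent to $j\ge\lfloor1/(2\gamma)\rfloor$. Thus $\hat k=k$ on this event. The estimators are bounded, so the conclusions of Result 4(i) carry over. ∎

### B.4 Proof of Result 3

**(i)** Take $\delta_N=C/\sqrt N$. By (F1) and (F4), the fixed functions $(h,m,r)$ satisfy Assumption 3. Result 4(i) gives $R^+\le V_k^\Pi$ for every admissible $\Pi$. Result 4(iii) then gives $R^+\le V_k$.

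**(ii)** Assume $R^+<\infty$. Put $\sigma=0$ if $k=1$, and $\sigma=\min(\sigma_N,1/\log N)$ otherwise.

*Step 1: a submodel.* Choose:

- a bounded function $v(z)$ with $E_1v=0$, and a function $g\in\mathcal G$;
- smooth functions $c_1,\dots,c_k$ supported in a compact subset $\mathcal K$ of the interior of $\mathcal Z$, where $\int_{\mathcal K}q_1\ge1/2$;
- a smooth probability density $\kappa$ with compact support in $(-1,1)$.

Let $f_\theta=f(1+\theta g)$. In the untreated, draw $Z$ from $q_0$ and $W$ from $f_\theta(\cdot\mid Z)$. In the treated, draw $U$ from $q_1(1+\theta v)$ and set $T=h^{-1}(U)$. Given $U=u$, draw $\xi\in[-1,1]$ from
$$\chi_\theta(x\mid u)=\frac12+\theta\sum_{j=2}^kc_j(u)(-\sigma)^{-j}\kappa^{(j)}(x).$$
Set $Z=U+\theta c_1(U)+\sigma\xi\,1_{\mathcal K}(U)$, and draw $W$ from $f_\theta(\cdot\mid Z)$.

The function $\chi_\theta$ integrates to one. For $\theta=O(N^{-1/2})$ it tends uniformly to $1/2$, since either the sum is empty or $\sqrt N\sigma^k\to\infty$. So, for large $N$, these laws belong to $\mathcal M^+(C/\sqrt N,\sigma_N)$, with $h_P=h+\theta\,c_1\circ h$.

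Since $\int x\kappa^{(j)}(x)\,dx=0$ for $j\ge2$, we have $E(\xi\mid U)=0$. Therefore
$$\partial_\theta\psi_\theta\to\dot\psi=E_1\{(T-Z)v(Z)-c_1(Z)\}.$$

*Step 2: the information.* Observing $T$ is equivalent to observing $U$. For smooth $F$, integration by parts gives
$$\int F(y+\sigma x)(-\sigma)^{-j}\kappa^{(j)}(x)\,dx=\int F^{(j)}(y+\sigma x)\kappa(x)\,dx.$$
Differentiate the density of $(U,W)$ in $\theta$ and apply this identity. The score is $E_\theta(\Gamma_\theta\mid U,W)$, where
$$
\Gamma_\theta=\frac{v}{1+\theta v}+\frac{g}{1+\theta g}+c_1\frac{\partial_zf_\theta}{f_\theta}+\frac{\kappa(\xi)}{\chi_\theta(\xi\mid U)}\sum_{j=2}^kc_j\frac{\partial_z^jf_\theta}{f_\theta}.
$$
Here $v$ and the $c_j$ are evaluated at $U$, while $g$ and $f_\theta$ are evaluated at $(W,Z)$.

The variable $\Gamma_\theta$ has mean zero. Its fourth moments are bounded, by Leibniz's rule and Assumption 1(iii). By Jensen's inequality, so are those of the score. Along any sequence $\theta=O(N^{-1/2})$, the density of $(U,W)$ converges pointwise to $q_1f$, and the score converges pointwise to
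$$\ell=v+g+\sum_{j=1}^kc_jS_j .$$
By (F2), $I_1=E_1\ell^2$ and $I_0=E_0g^2$.

*Step 3: the least favorable direction.* Both sides of (5) are continuous in $(v,g,c_1,\dots,c_k)$ for the $L^2$ norms. By density, (5) extends to
$$v=\frac{T-Z-\psi}{p},\qquad g=\frac{\omega\beta_k}{p},\qquad (c_1,\dots,c_k)^\top=-\frac{1+\omega}{p}J_k^{-1}e_1 .$$
For this direction, $\ell=(T-Z-\psi-\beta_k)/p$ and $c_1=-(1+\omega)B_k/p$. The two lines of (3) give $pI_1+(1-p)I_0=V_k$ and $\dot\psi=V_k$. Hence $R^+\ge V_k$. ∎

For $k\ge2$, these laws have $E\,\mathrm{Var}(Z\mid T)\ge\sigma^2/7$ for large $N$, which justifies the remark after Result 5. If $\sqrt N\sigma_N\to\infty$, halving $\sigma$ ensures $|Z-h(T)|\le\sigma_N$, which justifies the last remark of Section 3.4.

### B.5 Proof of Result 2

**(i)** Result 3(ii) gives $R\ge R^+\ge V_1$.

For the upper bound, use $\hat\psi_1$ with the fixed functions $(h,m,r)$. The proof of Result 4(i) used shielding only in (7). Let $U=h(T)$ and $U'=h\{h_P^{-1}(Z)\}$. Then $U'$ is a function of $Z$, and $|U-U'|=O(\sigma_N)$. Under (1), the two sides of (7) therefore differ by
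$$E_{1,P}[\{\lambda(U)-\lambda(U')\}^\top\{\phi(W)-m_P(Z)\}]=O(\sigma_N)=o(N^{-1/2}).$$
So $R\le V_1^\Pi$, and refining $\Pi$ gives $R\le V_1$.

**(ii)** Assume $R<\infty$.

*Step 1: a coupling.* Let $\pi_0(z,w)=q_1(z)f(w\mid z)$, and let
$$G_M=\{w:\inf_z\pi_0(z\mid w)\ge1/M\}.$$
By continuity and positivity, $G_M$ increases to the whole range of $W$. Let $\mathcal D$ consist of the bounded functions $d(z,w)$ that satisfy $E_1(d\mid W)=0$ and vanish for $w$ outside some $G_M$. This linear space is dense in $\{d\in L^2:E_1(d\mid W)=0\}$.

Take $v$ and $g$ as in Section B.4, take $d\in\mathcal D$, and define
$$\pi_\theta=\pi_0(1+\theta v)(1+\theta g),\qquad \tilde\pi_\theta=\pi_\theta+\theta\,d\,\pi_0 .$$
These densities have the same $W$-marginal. In the treated, draw $W$ from that marginal. Then draw $Z$ from $\pi_\theta(\cdot\mid W)$ and $U$ from $\tilde\pi_\theta(\cdot\mid W)$, by applying the two quantile functions to one uniform variable. Set $T=h^{-1}(U)$. Generate the untreated as in Section B.4.

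For $w\notin G_M$, we have $U=Z$. For $w\in G_M$ and small $\theta$, both conditional densities are at least $1/(2M)$, and their distribution functions differ by $O(\theta)$ uniformly. Hence $|Z-h(T)|=O(\theta)$ almost surely.

In both arms, $W$ given $Z$ has density $f(1+\theta g)$. The density of $U$ is $q_1\{1+O(\theta)\}$. Since $\sqrt N\sigma_N\to\infty$, the laws with $\theta=O(N^{-1/2})$ belong to $\mathcal M(C/\sqrt N,\sigma_N)$ for large $N$, with $h_P=h$.

*Step 2: a representer.* The treated observations $(U,W)$ have density $\tilde\pi_\theta$. So the limiting scores in the two arms are $v+g+d$ and $g$, and
$$\dot\psi=E_1\{(T-Z)v+Td\}.$$
By (5), $\dot\psi$ is a bounded linear functional of this pair of scores. The Hahn–Banach and Riesz theorems give $\varphi_1,\varphi_0$ with
$$\dot\psi=E_1\{\varphi_1(v+g+d)\}+E_0(\varphi_0g),\qquad \frac{E_1\varphi_1^2}{p}+\frac{E_0\varphi_0^2}{1-p}\le R .$$

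*Step 3: the representer yields a bridge function.* We vary the three directions in turn.

- Varying $d$ shows that $T-\varphi_1$ is orthogonal to $\mathcal D$. It is therefore a function $b_0(W)$.
- Varying $v$ shows that $E(b_0\mid Z)-Z$ is constant. Subtracting that constant from $b_0$ gives a bridge function $b$.
- Varying $g$ gives $E_0(\varphi_0g)=E_0\{r(b-Z)g\}$. By (F3), $r(b-Z)$ is an orthogonal projection of $\varphi_0$.

It follows that
$$E_1\varphi_1^2\ge\mathrm{Var}_1(T-b)=\mathrm{Var}_1(T-Z)+E_1(b-Z)^2,\qquad E_0\varphi_0^2\ge E_0\{r^2(b-Z)^2\}.$$
By (3), $R\ge V(b)\ge V_{\rm br}$.

**(iii)** Estimate $\psi$ by the treated mean of $T-b(W)$ plus the untreated mean of $r(Z)\{b(W)-Z\}$. This is the doubly robust estimator of Park et al. with its nuisance functions fixed at $P^*$.

By (F1), $E_zb=z$ for every $z$. The function $\Delta(z)=E_z(b\,g_P)$ satisfies $\|\Delta\|_L=O(N^{-1/2})$. By (F4), the bias is
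$$E_{0,P}(r\Delta)-E_{1,P}\Delta=O\{N^{-1/2}(N^{-1/2}+\sigma_N)\}=o(N^{-1/2}).$$
Also, $T=h^{-1}(Z)+o(1)$ uniformly, and $E_zb^2$ is continuous by (F2). The law of $Z$ in the treated converges weakly by (F4). So $N$ times the variance converges uniformly to $V(b)$. ∎
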